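# Estimating Posterior Means by Simulation in High Dimensions: Quasi-Polynomial Bounds for Lipschitz Models with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Hong (2014) estimate posterior means by kernel regression on simulated draws and leave open the case of many regressors. This paper determines, up to logarithmic factors in the exponent, how many draws that case requires in the model $X=b(\theta)+Z$. Here $\theta$ and $Z$ are independent standard Gaussian vectors of dimension at most $N$, and $b$ is an unknown $\sqrt\kappa$-Lipschitz map with $1\le\kappa\le N$ and $\|b(0)\|\le N$. No assumption is made on the shape of the posterior.

An explicit regression estimator recovers the posterior mean of any given function $\psi(\theta)\in[-1,1]$, with integrated squared error $\varepsilon$, from $\exp\{C\kappa\log^4(N/\varepsilon)\}$ draws. For large $N$, and $\kappa$ between an absolute constant and $N^{1/40}$, every method that simulates before seeing the data needs $\exp(c\kappa\log^2N)$ draws in the worst case. Estimating the likelihood or the posterior density in the same class needs $\exp(cN^{1/4})$ draws. With a minimum distance estimator, the upper bound extends to unrecorded shocks, known summary statistics and a fixed number of strongly identified hyperparameters. All bounds count simulations, not computing time.

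*Key words*: Approximate Bayesian computation; curse of dimensionality; method of moments; nonparametric regression; Poincaré inequality.

*JEL Classification*: C11, C14, C15.

*Abbreviated Title*: Posterior Means in High Dimensions.

## 1 Introduction

A posterior mean is a regression function, so it can be estimated from simulated pairs of parameters and data. Gao and Hong (2014) propose this as an alternative to Markov chain Monte Carlo in complex models. Their theory for $m$ draws and $r$ regressors requires $mh^r\to\infty$ with a bandwidth $h\to0$. For large $r$ they suggest additive or single-index approximations and defer the analysis. This raises the question of whether such structure is needed, or whether a posterior mean is easier to learn than a general regression function.

Three lines of work bear on the question. The first keeps the dimension fixed. The mean squared error of the basic local average is of order $m^{-4/(r+4)}$ (Barber, Voss and Webster 2015; see also Blum 2010). Creel *et al* (2015) and Li and Fearnhead (2018) analyse regression adjustments as the data sample grows.

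The second line estimates a whole density. Examples are simulated likelihoods (Kristensen and Shin 2012), neural posteriors (Frazier *et al* 2024) and noisy generative models (Chae *et al* 2023). The guarantees rest on approximation rates that deteriorate with the dimension unless low-dimensional structure is present.

The third line gives polynomial approximations whose degree does not grow with the dimension. Bizeul and Klartag (2025) and Bizeul (2026) treat Lipschitz functions under Gaussian and strongly log-concave laws. Chandrasekaran *et al* (2026) treat laws on the cube that satisfy a Poincaré inequality after every conditioning on coordinates. The closest result to ours is due to Gatmiry, Kelner and Lee (2024). They learn a Gaussian location mixture from quasi-polynomially many observations when the mixing law is supported on a few balls of bounded radius.

This paper considers $X=b(\theta)+Z$ with a Gaussian prior, Gaussian noise and an arbitrary $\sqrt\kappa$-Lipschitz map $b$. The posterior may have many isolated modes, and the bulk of $b(\theta)$ may need exponentially many balls to cover it. Let $N$ bound the dimensions, $\kappa$ and $\|b(0)\|$. Our findings are as follows:

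a) $\exp\{C\kappa\log^4(N/\varepsilon)\}$ draws suffice to estimate the posterior mean of any given function bounded by one, with integrated squared error $\varepsilon$;

b) for $\kappa_0\le\kappa\le N^{1/40}$, with $\kappa_0$ an absolute constant, $\exp(c\kappa\log^2N)$ draws are necessary if they are made before the data are seen;

c) even for $\kappa=1$, the likelihood and the posterior density cannot be estimated in $L^1$ from fewer than $\exp(N^{1/4}/2)$ draws; and

d) the bound in (a) survives when only the estimand and a known summary of $X$ are recorded, and each additional Lipschitz hyperparameter costs a polynomial factor.

Thus the exponent of the simulation cost is governed by the signal-to-noise ratio $\kappa$, and the dimension enters it only through logarithms.

The proof of (a) has two ideas. First, when the signal is weak in every direction, every posterior mean is exponentially close to a polynomial of low degree. This uses only a Poincaré inequality for the prior. Second, every model in the class becomes a weak-signal model after conditioning on an artificial noisy copy of $\theta$, and the conditional moments are smooth enough in that copy to be learned by regression. The copy is then integrated out.

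Several tools are borrowed. Conditioning on a noisy copy is the basic step of stochastic localisation (Eldan 2013; El Alaoui and Montanari 2022). Approximation through the decay of functions orthogonal to polynomials is also the strategy of Chandrasekaran *et al* (2026). The iterated Poincaré bound (6.2) is of the kind used by Liu and Li (2022). Building a density from regression functions by Girsanov's theorem follows Föllmer (1985), Chen *et al* (2023) and Gatmiry, Kelner and Lee (2024).

Section 2 presents the model, the estimator and the upper bound. Section 3 gives the lower bounds. Section 4 treats summary statistics and hyperparameters. Section 5 concludes, and Section 6 contains the proofs.

## 2 Models and Estimation Methods

### 2.1 Examples and motivation

**Example 2.1** (Gaussian summaries): Let $T_n=b_0(\theta)+n^{-1/2}Z$. Example 6.3 of Gao and Hong (2014) is the scalar linear case. The vector $X=\sqrt n\,T_n$ has our form with $\kappa=n\,\mathrm{Lip}(b_0)^2$. In general, $\kappa$ bounds the largest eigenvalue of the Fisher information, measured in units of prior precision. The trace of the information may be as large as $\kappa N$.

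**Example 2.2** (nonlinear state space model): Let $s_0=0$ and
$$s_t=F_t(s_{t-1},\theta_t;\gamma),\qquad X_t=G_t(s_t;\gamma)+Z_t,\qquad t=1,\dots,n,$$
where the $\theta_t$ are standard Gaussian shocks and $\gamma\in[0,1]^k$. Suppose that $F_t$ is $\delta$-Lipschitz in the state, with $\delta<1$. Suppose also that some $A\ge1$ bounds all other Lipschitz constants of $F_t$ and $G_t$, as well as their norms at the origin. By Young's convolution inequality, the map from the shocks to the mean of $(X_1,\dots,X_n)$ is $A^2/(1-\delta)$-Lipschitz. Hence $\kappa$ depends neither on $n$ nor on the dimension of the state. Unknown $\gamma$ is treated in Section 4.

### 2.2 Estimation based on simulation

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_s$ is an $L^s$ norm. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

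**Assumption 2.1**: (i) $X=b(\theta)+Z$, where $\theta\sim N(0,I_d)$ and $Z\sim N(0,I_r)$ are independent.

(ii) $\|b(\theta)-b(\theta')\|\le\sqrt\kappa\,\|\theta-\theta'\|$ for all $\theta,\theta'$.

(iii) The numbers $\kappa\ge1$ and $N\ge3$ are known, and $\max\{d,r,\kappa,\|b(0)\|\}\le N$.

(iv) The estimand is $\psi(\theta)$, where $\psi:\mathbb R^d\to[-1,1]$ is measurable.

Since $\psi$ is arbitrary, a change of variables covers every prior that is a Lipschitz image of a Gaussian law, with $\kappa$ adjusted accordingly. This includes uniform priors on boxes and strongly log-concave priors (Caffarelli 2000).

Let $p$ be the density of $X$, let $g(x)=E[\psi(\theta)\mid X=x]$, and put $q=gp$. We observe $m$ independent copies $(\theta^{(j)},X^{(j)})$ of $(\theta,X)$. Fix $\varepsilon\in(0,1/2]$ and set
$$D=\lceil\log_2(N/\varepsilon)\rceil+6,\qquad \sigma^2=\frac1{16\kappa(D+1)},\qquad \rho=\sqrt{1-\sigma^2},\qquad K=\lceil C_*\kappa D^3\rceil, \tag{2.1}$$
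where the absolute constant $C_*$ is chosen in Section 6.2.

Introduce the artificial observation $Y=\rho\theta+\sigma\eta$, with $\eta\sim N(0,I_d)$ independent of everything else. Then $Y\sim N(0,I_d)$, and given $Y=y$ we have $\theta\sim N(\rho y,\sigma^2I_d)$. Write $B=(B_1,\dots,B_r)'=b(\theta)$ and $B_0=\psi(\theta)$.

Let $H_\beta$ be the monic Hermite polynomial with multi-index $\beta$, and let $\bar H_\beta=H_\beta/\sqrt{\beta!}$. Since $EH_\beta(x+Z)=x^\beta$, we have, for $\iota\in\{0,1\}$,
$$a_{\alpha\beta\iota}:=E[\bar H_\alpha(\theta)B_0^\iota B^\beta]=E[\bar H_\alpha(\theta)\psi(\theta)^\iota H_\beta(X)]. \tag{2.2}$$
Mehler's formula gives
$$M_{\beta\iota}(y):=E[B_0^\iota B^\beta\mid Y=y]=\sum_\alpha\rho^{|\alpha|}a_{\alpha\beta\iota}\bar H_\alpha(y). \tag{2.3}$$
Let $M(y)$ collect the $M_{\beta\iota}(y)$ with $|\beta|\le2D$. Let $a\in\mathbb R^J$ collect the $a_{\alpha\beta\iota}$ with $|\alpha|\le K$ and $|\beta|\le2D$.

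For $0<t\le1$ put $V_t=\sqrt t\,B+Z$, and let $e(v)=(v^\beta)_{|\beta|\le D}$. Define
$$\Gamma_t(y)=E[e(V_t)e(V_t)'\mid Y=y],\qquad u_{ti}(y)=E[B_i\,e(V_t)\mid Y=y],\quad 0\le i\le r. \tag{2.4}$$
By the binomial theorem, these are known linear functions of $M(y)$. The estimator is constructed as follows.

- **Step 1**: Estimate $a$ by the vector $\hat a$ of sample averages corresponding to the right side of (2.2).
- **Step 2**: Form the series regression $\hat M_{\beta\iota}(y)=\sum_{|\alpha|\le K}\rho^{|\alpha|}\hat a_{\alpha\beta\iota}\bar H_\alpha(y)$.
- **Step 3**: Substitute $\hat M$ for $M$ in (2.4), and set $\hat P_{ti}(v,y)=e(v)'\hat\Gamma_t(y)^+\hat u_{ti}(y)$, where $+$ denotes the Moore–Penrose inverse.
- **Step 4**: Let $\hat G(x,y)$ be $\hat P_{10}(x,y)$ truncated to $[-1,1]$. Let $\hat\mu_t(x,y)$ be the projection of $(\hat P_{ti}(x/\sqrt t,y))_{1\le i\le r}$ onto the centred ball of radius $2^{5D}$. With $W$ a standard Brownian motion in $\mathbb R^r$, put
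$$\hat f(x\mid y)=\phi(x)\,E\Big[\exp\Big\{\int_0^1\hat\mu_t(W_t,y)'dW_t-\frac12\int_0^1\|\hat\mu_t(W_t,y)\|^2dt\Big\}\,\Big|\,W_1=x\Big].$$
- **Step 5**: Estimate $g$ by
$$\hat g(x)=\frac{\int\hat G(x,y)\hat f(x\mid y)\phi(y)\,dy}{\int\hat f(x\mid y)\phi(y)\,dy}=:\frac{\hat q(x)}{\hat p(x)}. \tag{2.5}$$

Because $\hat\mu$ is bounded, $\hat f(\cdot\mid y)$ is a positive probability density. Only Step 1 calls the simulator.

### 2.3 Main results

The following three theorems are proved in Sections 6.1–6.3. In all risk bounds, $X$ is a new draw from $p$, and the expectation also covers the simulations.

**Theorem 2.1**: *Let Assumption 2.1 hold. If $\log m\ge C\kappa\log^4(N/\varepsilon)$, then*
$$E\{\hat g(X)-g(X)\}^2\le\varepsilon\qquad\text{and}\qquad E\|\hat p-p\|_1\le\varepsilon .$$

The accuracy enters only through $\log(N/\varepsilon)$, so boundedness of $\psi$ can be relaxed to $E\psi^4\le N$. To see this, truncate $\psi$ at $A=2\sqrt{N/\varepsilon}$, which changes it by at most $\varepsilon/4$ in mean square. Then divide by $A$ and apply the theorem with accuracy $\varepsilon/(4A^2)$. Doing so for each coordinate with $\varepsilon/N$ in place of $\varepsilon$ estimates the whole vector $E[\theta\mid X]$ with total squared error $\varepsilon$. Only the constant $C$ changes.

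Theorem 2.1 rests on a deterministic fact: mixed moments of low order nearly determine both $p$ and $q$.

**Theorem 2.2**: *Let Assumption 2.1 hold. For every vector $\hat a\in\mathbb R^J$, the functions produced by Steps 2–5 satisfy*
$$\|\hat p-p\|_1+\|\hat q-q\|_1\le\frac\varepsilon4+2^{CD^2}\|\hat a-a\|^2. \tag{2.6}$$

The main ingredient of Theorem 2.2 is the following approximation, in which the dimensions do not appear.

**Theorem 2.3**: *Let $\xi$ and $Z$ be independent standard Gaussian vectors. Let $B$ be a $\lambda$-Lipschitz function of $\xi$, and put $V=B+Z$. Let $D\ge0$ be an integer with $16\lambda^2(D+1)\le1$. Then for every square-integrable function $\varphi$ of $\xi$, the best predictor $P(V)$ of $\varphi$ among polynomials of degree at most $D$ satisfies*
$$\|E[\varphi\mid V]-P(V)\|_2\le2^{-(D+1)}\,\mathrm{sd}(\varphi).$$

The hypothesis limits the signal in each direction, but not in total. The law of $V$ may be almost singular to every translate of the law of $Z$, so the result cannot be read off from an expansion of a likelihood ratio close to one.

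## 3 Lower Bounds

The first result shows that polynomially many draws do not suffice, and that the factor $\kappa$ in the exponent is needed. Both theorems of this section are proved in Section 6.4.

**Theorem 3.1**: *There are absolute constants $c,\kappa_0,N_0>0$ with the following property. Let $d=r=N\ge N_0$, $\kappa_0\le\kappa\le N^{1/40}$ and $\psi(\theta)=\mathrm{sign}(\theta_1)$. If $\log m\le c\kappa\log^2N$, then for every estimator $\tilde g$ there is a map $b$ satisfying Assumption 2.1 for which*
$$E\{\tilde g(X)-g(X)\}^2\ge\tfrac12 .$$
*This holds even if the estimator observes $b$ without noise at $m$ adaptively chosen points, provided that they are chosen before $X$ is seen.*

In this range, let $m^*$ be the least number of draws that guarantees integrated squared error $1/4$ for all $b$. Theorems 2.1 and 3.1 give
$$c\,\kappa\log^2N\le\log m^*\le C\,\kappa\log^4N. \tag{3.1}$$

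The second result shows that Theorem 2.1 could not have been obtained by first estimating the likelihood $f(x\mid\theta)$ or the posterior density $\pi(\theta\mid x)$ in $L^1$.

**Theorem 3.2**: *Let $d=r=N\to\infty$, $\kappa=1$ and $m\le\exp(N^{1/4}/2)$. For any conditional density estimators $\tilde f$ and $\tilde\pi$ based on $m$ copies of $(\theta,X)$,*
$$\sup_bE\int|\tilde f(x\mid\theta)-f(x\mid\theta)|\,dx\ge1-o(1),\qquad \sup_bE\int|\tilde\pi(\theta\mid X)-\pi(\theta\mid X)|\,d\theta\ge1-o(1),$$
*where the suprema are over maps satisfying Assumption 2.1.*

## 4 Estimation with Summary Statistics and Hyperparameters

In applications the shocks may not be recorded, and the data may be censored or summarised. There may also be a few parameters about which the data are very informative. The next assumption allows for all three.

**Assumption 4.1**: (i) $X=b(\theta,\gamma)+Z$, with $(\theta,Z)$ as in Assumption 2.1(i). The hyperparameter $\gamma$ is independent of $(\theta,Z)$ and has an arbitrary unknown law on $[0,1]^k$, where $k\ge0$.

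(ii) Every $b(\cdot,\gamma)$ satisfies Assumption 2.1(ii)–(iii), and for all fixed $\gamma,\gamma'$,
$$E\|b(\theta,\gamma)-b(\theta,\gamma')\|\le N\max_i|\gamma_i-\gamma_i'|.$$

(iii) The observation is $T=S(X)$, for a known measurable map $S$ into a Euclidean space. The estimand is a measurable function $\psi=\psi(\theta,\gamma)\in[-1,1]$.

**Theorem 4.1**: *Let Assumption 4.1 hold, and let*
$$\log m\ge C\{\kappa\log^4(N/\varepsilon)+k\log(N/\varepsilon)\}.$$
*(i) There is an estimator $\tilde g$, using only $m$ independent copies of $(\psi,T)$, such that $E\{\tilde g(T)-E[\psi\mid T]\}^2\le\varepsilon$.*

*(ii) There is an estimator of the law of $T$, using only $m$ independent copies of $T$, whose expected total variation error is at most $\varepsilon$.*

The proof is in Section 6.5. Coordinatewise thresholding or censoring for $S$ gives probit and Tobit models. Part (ii) needs no simulated parameters, so it also applies to observed data from a nonlinear factor model.

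In Example 2.2, let $k$ be fixed and let the dimensions grow at most polynomially in $n$. Taking $\varepsilon=n^{-2}$, the full-data posterior mean of $\gamma$ is recovered with root mean squared error $O(1/n)$ from $\exp\{O(\log^4n)\}$ draws. This error is negligible on the usual $n^{-1/2}$ scale.

## 5 Conclusions and Discussions

In Lipschitz models with Gaussian inputs, Gaussian noise and bounded $\kappa$, posterior means can be estimated from quasi-polynomially many simulations without additive, index, convexity or mixing assumptions. The same is false for the likelihood and the posterior density.

Several questions remain. We have not closed the gap between the powers two and four in (3.1). The integrals in (2.5) are $d$-dimensional, and we give no bound on the cost of evaluating them. The proof uses the Gaussian form of the noise. Finally, Theorem 3.1 does not cover simulation directed by the observed data.

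## 6 Appendix

### 6.1 Proof of Theorem 2.3

The Gaussian Poincaré inequality and the chain rule give
$$\mathrm{Var}\,U(B)\le\lambda^2E\|\nabla U(B)\|^2 \tag{6.1}$$
for smooth $U$ whose derivatives grow at most polynomially. Also, $B$ has Gaussian tails, which justifies the differentiations below.

Let $\Psi(z,x)=e^{z'x}/Ee^{z'B}$, and define the symmetric tensors $A_j(x)=\nabla_z^j\Psi(z,x)|_{z=0}$. These are the Appell polynomials of $B$. We have $A_0=1$, and $EA_j(B)=0$ for $j\ge1$.

Since $\partial_{x_i}\Psi=z_i\Psi$, every symmetric tensor $T$ of order $j$ satisfies $\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$, where $T_i$ is the $i$th slice of $T$. Induction using (6.1) gives
$$\|\langle T,A_j(B)\rangle\|_2\le\lambda^jj!\,\|T\|. \tag{6.2}$$
By duality, applied to each entry of a square-integrable random tensor $U$,
$$\|E[U\otimes A_j(B)]\|\le\lambda^jj!\,(E\|U\|^2)^{1/2}. \tag{6.3}$$

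Let $F(V)\in L^2$ be orthogonal to all polynomials in $V$ of degree at most $D$, and put $h(x)=EF(x+Z)$. We claim that
$$\|h(B)\|_2\le2^{-(D+1)}\|F(V)\|_2. \tag{6.4}$$
The map $F(V)\mapsto h(B)$ is an $L^2$ contraction. By density, we may therefore assume that $F$ is a smooth compactly supported function minus its polynomial projection. Then $h$ is smooth, with derivatives of polynomial growth.

Put $s_k=(E\|\nabla^kh(B)\|^2)^{1/2}$. Parseval's identity for Hermite polynomials reads $EF(x+Z)^2=\sum_k\|\nabla^kh(x)\|^2/k!$. Hence
$$s_{D+1}\le\sqrt{(D+1)!}\,\|F(V)\|_2. \tag{6.5}$$

A Gaussian change of mean gives
$$\frac{E[F(V)e^{z'V}]}{Ee^{z'V}}=E[h(B+z)\Psi(z,B)].$$
By orthogonality, all derivatives of the left side of order at most $D$ vanish at $z=0$. Leibniz's rule therefore gives, for $k\le D$,
$$E\nabla^kh(B)=-\sum_{j=1}^k\binom kj\,\mathrm{Sym}\,E[\nabla^{k-j}h(B)\otimes A_j(B)].$$
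Symmetrisation does not increase the norm, and $\binom kjj!\le k^j$. Applying (6.1) to each entry of $\nabla^kh$, and then (6.3), we obtain
$$s_k\le\lambda s_{k+1}+\|E\nabla^kh(B)\|\le\lambda s_{k+1}+\sum_{j=1}^k(k\lambda)^js_{k-j}. \tag{6.6}$$

We show by induction that $s_k\le2\lambda s_{k+1}$ for $0\le k\le D$. If this holds for all smaller indices, then $s_{k-j}\le(2\lambda)^js_k$. Since $2k\lambda^2\le1/8$, the sum in (6.6) is at most $s_k/7$, which proves the assertion for $k$. Together with (6.5), this gives
$$s_0\le(2\lambda)^{D+1}s_{D+1}\le(2\lambda\sqrt{D+1})^{D+1}\|F(V)\|_2,$$
and (6.4) follows.

Finally take $F(V)=E[\varphi\mid V]-P(V)$. Because $\varphi$ and $B$ are jointly independent of $Z$,
$$\|F(V)\|_2^2=E[F(V)(\varphi-E\varphi)]=E[h(B)(\varphi-E\varphi)].$$
The Cauchy–Schwarz inequality and (6.4) complete the proof. ∎

### 6.2 Proof of Theorem 2.2

**Preliminary bounds.** By (2.1), $N2^{-D}\le\varepsilon/64$. In particular, there are at most $(r+1)^{2D}\le2^{2D^2}$ indices $\beta$ with $|\beta|\le2D$.

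For $s\ge2$, the length of a standard Gaussian vector of dimension at most $N$ has $L^s$ norm at most $\sqrt{sN}$. Thus
$$(E\|B\|^s)^{1/s}\le N(1+\sqrt s). \tag{6.7}$$
We also use the identity $H_\beta(x)=E(x+\mathrm iZ')^\beta$, where $Z'$ is standard Gaussian. With (6.7), it shows that
$$\|B^\beta\|_2+\|H_\beta(X)\|_4\le2^{CD^2}\qquad(|\beta|\le2D). \tag{6.8}$$

Call $y$ *good* if
$$E[\|B\|^{2D}\mid Y=y]^{1/(2D)}\le4^D\qquad\text{and}\qquad\|\hat M(y)-M(y)\|\le2^{-C_1D^2}, \tag{6.9}$$
where $C_1$ is chosen below. Until (6.12), we fix a good $y$ and condition on $Y=y$.

**Stability of the normal equations.** Let $P(v)=\nu'e(v)$, and let $\|x\|\le2\cdot4^D$. Expand
$$P(v)=\sum_{|\beta|\le D}\omega_\beta\bar H_\beta(v-x),\qquad\text{so that}\qquad\sum_\beta\omega_\beta^2=EP(x+Z)^2.$$
The absolute values of the monomial coefficients of $v\mapsto\bar H_\beta(v-x)$ sum to at most $E(1+\|x\|+\|Z'\|)^D\le2^{CD^2}$. Hence $\|\nu\|^2\le2^{CD^2}EP(x+Z)^2$.

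By (6.9) and Markov's inequality, $\|\sqrt t\,B\|\le2\cdot4^D$ with probability at least $3/4$. The smallest eigenvalue of $\Gamma_t$ is therefore at least $2^{-CD^2}$, uniformly in $t$.

Each entry of $\Gamma_t$ and $u_{ti}$ is a linear combination of entries of $M$. The absolute values of its coefficients sum to at most $2^{2D}(2D)^D$. Consequently
$$\|\Gamma_t\|+\|u_{ti}\|\le2^{CD^2},\qquad\|\hat\Gamma_t-\Gamma_t\|+\|\hat u_{ti}-u_{ti}\|\le2^{(C-C_1)D^2}.$$
If $C_1$ is large, then $\hat\Gamma_t\succeq\Gamma_t/2$, and
$$\hat\Gamma_t^{-1}\hat u_{ti}-\Gamma_t^{-1}u_{ti}=\hat\Gamma_t^{-1}\{\hat u_{ti}-u_{ti}-(\hat\Gamma_t-\Gamma_t)\Gamma_t^{-1}u_{ti}\}.$$
Let $P_{ti}(v)=e(v)'\Gamma_t^{-1}u_{ti}$, the best polynomial predictor of $B_i$. We can now fix an absolute constant $C_1$, not depending on $C_*$, such that $\|\hat P_{ti}(V_t,y)-P_{ti}(V_t)\|_2\le2^{-D}$ for all $t$ and $i$.

**Approximation.** Write $\theta=\rho y+\sigma\xi$ with $\xi$ standard Gaussian. Then $\sqrt t\,B$ is a $\lambda$-Lipschitz function of $\xi$, where $\lambda=\sigma\sqrt\kappa$ and $16\lambda^2(D+1)=1$. Each of $B_0,\dots,B_r$ has standard deviation at most one. Theorem 2.3 yields
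$$\|\hat P_{ti}(V_t,y)-E[B_i\mid V_t]\|_2\le2^{1-D}\qquad(0<t\le1,\ 0\le i\le r). \tag{6.10}$$

**From regressions to a density.** Let $X_t=tB+W_t$, with $W$ independent of $\theta$, and let $\mu_t=E[B\mid X_t]$. The pairs $(B,X_t/\sqrt t)$ and $(B,V_t)$ have the same law.

Put $R=2^{5D}$. By Jensen's inequality and (6.9),
$$E(\|\mu_t\|-R)_+^2\le E\|B\|^4/R^2\le2^{-2D}.$$
Projection onto a ball is a contraction, so (6.10) implies
$$\{E\|\hat\mu_t(X_t,y)-\mu_t\|^2\}^{1/2}\le3\sqrt r\,2^{-D}. \tag{6.11}$$

The value $X_t$ is sufficient for $B$ given the path up to time $t$. By the innovation theorem (Liptser and Shiryaev 2001, Chapter 7), $\tilde W_t=X_t-\int_0^t\mu_s\,ds$ is a Brownian motion, and the path has density $\exp\{\int\mu_t'dX_t-\frac12\int\|\mu_t\|^2dt\}$ with respect to Wiener measure. The logarithm of its ratio to the exponential in Step 4 is
$$\int_0^1(\mu_t-\hat\mu_t)'d\tilde W_t+\frac12\int_0^1\|\mu_t-\hat\mu_t\|^2dt.$$
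By (6.11), the Kullback–Leibler divergence between the two path laws is at most $\frac12(3\sqrt r\,2^{-D})^2$.

Let $f_\sigma(\cdot\mid y)$ be the density of $X$ given $Y=y$, and let $G(x,y)=E[\psi\mid X=x,Y=y]$. Pinsker's inequality, and (6.10) with $t=1$ and $i=0$, give
$$\|\hat f(\cdot\mid y)-f_\sigma(\cdot\mid y)\|_1\le3\sqrt r\,2^{-D},\qquad\int|\hat G-G|\,f_\sigma(x\mid y)\,dx\le2^{1-D}. \tag{6.12}$$

**Integration over $y$.** By (2.3), (6.8) and $\rho^{2K}\le e^{-\sigma^2K}$,
$$\int\|\hat M(y)-M(y)\|^2\phi(y)\,dy\le\|\hat a-a\|^2+2^{CD^2}e^{-\sigma^2K}.$$
Here $\sigma^2K\ge C_*D^2/32$. By (6.7) and Markov's inequality, the first condition in (6.9) fails with probability at most $2^{-2D}$. For a sufficiently large $C_*$, another use of Markov's inequality gives
$$\Pr(Y\text{ is not good})\le2^{-D}+2^{2C_1D^2}\|\hat a-a\|^2.$$

We have $p=\int f_\sigma\phi\,dy$ and $q=\int Gf_\sigma\phi\,dy$. The quantity $\int(|\hat f-f_\sigma|+|\hat G\hat f-Gf_\sigma|)\,dx$ is at most $8\sqrt r\,2^{-D}$ for good $y$, by (6.12), and at most $4$ for every $y$. Since $12\sqrt r\,2^{-D}\le\varepsilon/4$, this proves (2.6). ∎

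### 6.3 Proof of Theorem 2.1

Gaussian hypercontractivity gives $\|\bar H_\alpha(\theta)\|_4^2\le3^{|\alpha|}$. By (6.8) and the Cauchy–Schwarz inequality,
$$E\|\hat a-a\|^2\le J\,3^K2^{CD^2}/m.$$
Moreover $J\le2(d+1)^K(r+1)^{2D}\le\exp(C\kappa D^4)$, and $D\le C\log(N/\varepsilon)$. Under the stated condition on $m$, the right side of (2.6) therefore has expectation at most $\varepsilon/2$.

Since $|\hat g|\le1$, we have
$$|\hat g-g|\,p=|\hat g(p-\hat p)+\hat q-q|\le|\hat p-p|+|\hat q-q|.$$
Also $(\hat g-g)^2\le2|\hat g-g|$. Both assertions follow. ∎

### 6.4 Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, one part of the data will reveal $\theta$ approximately, but only up to a global sign. Another part will reveal the sign through random odd functions that are expensive to learn. All $o(1)$ terms are uniform in $\kappa$ as $N\to\infty$.

**Construction.** Put
$$w=\lfloor N^{1/17}\rfloor,\qquad L=w^7,\qquad n_0=Lw,\qquad\tau=\sqrt\kappa/6,\qquad\ell=\lfloor c_1\kappa\log w\rfloor,$$
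where $c_1$ is a small absolute constant. For large $N$ we have $1\le\ell\le\sqrt w$. Thus $Q=\binom w\ell$ satisfies $w^{\ell/2}\le Q\le2^w$.

The function $\vartheta(x)=2\pi\{\Phi(x)-\frac12\}$ is odd and $\sqrt{2\pi}$-Lipschitz, and it maps $N(0,1)$ to the uniform law on $(-\pi,\pi)$. For subsets $I\subset\{1,\dots,w\}$ of size $\ell$, the functions
$$\chi_I(x)=\sqrt2\,\sin\sum_{i\in I}\vartheta(x_i)$$
are therefore odd and orthonormal under $N(0,I_w)$. With independent standard normal coefficients $\omega_{lI}$, define $U_l=Q^{-1/2}\sum_I\omega_{lI}\chi_I$ for $1\le l\le L$.

Let $\xi$ and $\zeta$ be the first and second groups of $n_0$ coordinates of $\theta$. Split $\xi$ into blocks $\xi_{[1]},\dots,\xi_{[L]}$ of length $w$. A bar denotes projection onto the centred ball of radius $2\sqrt{n_0}$. Let $b$ consist of
$$b^{[1]}=\tau n_0^{-1/2}\bar\zeta\bar\zeta',\qquad b^{[2]}=\tau n_0^{-1/2}\bar\xi\bar\zeta',\qquad b^{[3]}=w^{-2}\big(U_l(\xi_{[l]})\big)_{l\le L},$$
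padded with zeros to length $N$. Write $X^{[i]}=b^{[i]}+Z^{[i]}$. Then $b(0)=0$, and the pair $(b^{[1]},b^{[2]})$ is even and $5\tau$-Lipschitz.

We check that $b^{[3]}$ is $1$-Lipschitz with probability $1-o(1)$. Regard $U_l$ as a function of the angles $\vartheta(x_i)\in[-\pi,\pi]$. With probability $1-o(1)$, all $|\omega_{lI}|\le w$, and then all second partial derivatives are at most $2^w$ in absolute value. A grid of mesh $2^{-w}/w$ has at most $e^{w^2}$ points. At each point, each first partial derivative is centred Gaussian with variance at most $2$, so its absolute value exceeds $3w$ with probability at most $2e^{-9w^2/4}$.

By a union bound, with probability $1-o(1)$ every $U_l$ has Lipschitz constant at most $\sqrt{2\pi w}\,(3w+1)\le w^2$. The blocks are disjoint, so $b^{[3]}$ is then $1$-Lipschitz. Since $25\tau^2+1\le\kappa$, Assumption 2.1 holds with probability $1-o(1)$.

**The Bayes risk is small when $b$ is known.** The projections are inactive with probability $1-o(1)$, so we omit them in this step. Let $v$ be a unit vector maximising $v'X^{[1]}v$, and put $\delta=\zeta'v/\sqrt{n_0}$.

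With probability $1-o(1)$, the operator norm of $Z^{[1]}$ is at most $3\sqrt{n_0}$ and $|\,\|\zeta\|^2/n_0-1|\le1/\tau$. Comparing $v$ with $\zeta/\|\zeta\|$ then gives $|1-|\delta||\le7/\tau$. Condition on any $(\zeta,Z^{[1]})$ for which this holds.

The observable vector $\tilde\xi=X^{[2]}v/\tau$ equals $\delta\xi$ plus independent $N(0,\tau^{-2}I)$ noise. Hence $\xi^*=\mathrm{sign}(\delta)\tilde\xi$ satisfies $E(\xi_i-\xi_i^*)^2\le C/\kappa$. Put $\alpha_\pm=E\cos\{\vartheta(\xi_1)\pm\vartheta(\xi_1^*)\}$. Then $\alpha_-\ge1-C/\kappa$. Also $|\alpha_+|\le C/\sqrt\kappa$, because $E\cos2\vartheta(\xi_1)=0$.

The pairs $(\xi_i,\xi_i^*)$ are independent and symmetric. Averaging over $\omega$ as well, we get
$$E[U_l(\xi_{[l]})U_l(\xi^*_{[l]})]=\alpha_-^\ell-\alpha_+^\ell\ge\tfrac12e^{-C\ell/\kappa}\ge\frac1{2w},$$
provided that $\kappa_0$ is large and $c_1$ is small.

Consider $\Sigma=\sum_lX_l^{[3]}U_l(\tilde\xi_{[l]})$. Its terms are independent, with second moments at most $C$. Their means have the sign of $\delta$ and absolute value at least $w^{-3}/2$. By Chebyshev's inequality, $\mathrm{sign}(\Sigma)=\mathrm{sign}(\delta)$ except with probability $Cw^6/L=o(1)$.

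The signs of $\xi_1^*$ and $\xi_1$ differ with probability at most $C/\sqrt\kappa$. So $\mathrm{sign}(\Sigma\tilde\xi_1)$ equals $\psi$ except with probability $C/\sqrt\kappa+o(1)$. For large $\kappa_0$ and $N_0$, the risk averaged over $\omega$ therefore satisfies
$$E\{g(X)-\psi\}^2\le\tfrac14. \tag{6.13}$$

**The risk is large when $b$ is unknown.** Each evaluation of $b$ reveals one linear functional of each vector $\omega_l=(\omega_{lI})_I$. Given all $m$ answers, the $\omega_l$ are independent Gaussian vectors with some means $\bar\omega_l$. By Gram–Schmidt orthogonalisation, each answer adds at most one orthogonal standard normal component to $\bar\omega_l$. Thus $E\|\bar\omega_l\|^2\le m$, also for adaptive evaluations.

Give the estimator, in addition, the vector $\theta^\circ=s\theta$, where $s$ is an independent fair sign. Then $\psi=s\,\mathrm{sign}(\theta_1^\circ)$. The sign $s$ is independent of the collection formed by the answers, $\theta^\circ$, $X^{[1]}$ and $X^{[2]}$. Given this collection and $s$, the vector $X^{[3]}$ is Gaussian with mean $sw^{-2}\mu$, where
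$$\mu_l=Q^{-1/2}\sum_I\bar\omega_{lI}\chi_I(\xi^\circ_{[l]}).$$
Its covariance dominates the identity and does not depend on $s$. The two conditional laws are therefore within total variation distance $\|\mu\|$.

Orthonormality gives $E\|\mu\|^2\le Lm/Q$. The conditional mean of $s$ given all available information thus has expected absolute value at most $\sqrt{Lm/Q}$. If $m\le w^{\ell/4}$, this is $o(1)$, and so
$$E\{\tilde g(X)-\psi\}^2\ge1-o(1). \tag{6.14}$$

For each $\omega$, $E(\tilde g-g)^2$ is the difference between the risks of $\tilde g$ and $g$. By (6.13) and (6.14), its average is at least $3/4-o(1)$. We may assume $|\tilde g|\le1$, so the values of $\omega$ that violate Assumption 2.1 contribute $o(1)$. Since $\log w^{\ell/4}\ge c\kappa\log^2N$, Theorem 3.1 follows. ∎

**Proof of Theorem 3.2.** We may take $m=\lfloor\exp(N^{1/4}/2)\rfloor$. Now let $w=\lfloor N^{1/4}\rfloor$, and take $L=\lfloor N/w\rfloor$ disjoint blocks of $w$ coordinates. Assign an independent fair sign to each orthant of each block. For $l\le L$, let $b_l(\theta)$ be the smallest absolute coordinate in block $l$, multiplied by the sign assigned to the orthant containing that block. Let the other coordinates of $b$ be zero. Each $b_l$ vanishes on orthant boundaries, so $b$ is $1$-Lipschitz.

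The variables $|b_l(\theta)|$ are independent, and each exceeds $1/(2w)$ with probability at least $0.6$. Since $L/w^2\to\infty$, we have $\|b(\theta)\|\to\infty$ in probability.

With probability at least $1-Lm2^{-w}=1-o(1)$, every block of a new $\theta$ lies in an orthant not visited by the simulations. On this event, $b(\theta)$ and $-b(\theta)$ are conditionally equally likely. By the triangle inequality, any function $\tilde f$ then has conditional expected $L^1$ error at least $2\Phi(\|b(\theta)\|)-1$. This proves the first assertion, whether or not $\tilde f$ integrates to one.

For the second assertion, take $\tilde f(x\mid\theta)=\tilde\pi(\theta\mid x)\hat p(x)/\phi(\theta)$, with $\hat p$ from Theorem 2.1 at $\varepsilon=1/N$. The error of $\tilde f$ is at most that of $\tilde\pi$ plus $E\|\hat p-p\|_1\le1/N$. ∎

### 6.5 Proof of Theorem 4.1

Write $\Lambda=\log(N/\varepsilon)$. By adding unused coordinates, assume that $d=\lfloor N\rfloor$. Draw a sign $R$ with $E[R\mid\theta,\gamma,Z]=\psi$. This can be done from the recorded values, and $E[R\mid T]=E[\psi\mid T]$. We construct a finite $L^1$ cover of the possible laws of $(T,R)$.

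First let $k=0$. The pair $(X,R)$ has density $(p\pm q)/2$ at $R=\pm1$. By (6.8), every entry of $a$ is at most $2^{CD^2}$ in absolute value. Round $a$ to a grid of mesh $2^{-C'D^2}J^{-1/2}$, with $C'$ a large absolute constant. By Theorem 2.2, the resulting probability density $(\hat p\pm\hat q)/2$ is within $\varepsilon/2$ of the truth in $L^1$. The logarithm of the number of grid points is at most $CJ(D^2+\log J)\le\exp(C\kappa\Lambda^4)$.

For general $k$, divide $[0,1]^k$ into $L=\lceil N/\varepsilon\rceil^k$ equal cubes. On each cube, replace $b(\theta,\gamma)$ by its value at a fixed corner. Two Gaussian laws with identity covariance have $L^1$ distance at most the distance between their means. By Assumption 4.1(ii), the law of $(X,R)$ therefore moves by at most $\varepsilon$.

The new law is a mixture of $L$ laws of the type just covered, with $\psi$ replaced by its conditional average over $\gamma$ in each cube. The simplex of mixture weights has an $\varepsilon$-net in $\ell^1$ with at most $(3/\varepsilon)^L$ points. Applying $S$ does not increase $L^1$ distances. We obtain known laws $P_1,\dots,P_H$, one of which is within $3\varepsilon$ of the law $P$ of $(T,R)$, with
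$$\log H\le\exp\{C(\kappa\Lambda^4+k\Lambda)\}.$$

We now use the minimum distance estimator of Yatracos (1985). Let $\mathcal A$ consist of the sets $\{dP_i>dP_j\}$, and let $\mathbb P_m$ be the empirical law. Let $\tilde P$ minimise $\max_{A\in\mathcal A}|P_i(A)-\mathbb P_m(A)|$ over the candidates. Then
$$\|\tilde P-P\|_1\le3\min_i\|P_i-P\|_1+4\max_{A\in\mathcal A}|\mathbb P_m(A)-P(A)|$$
(Devroye and Lugosi 2001, Theorem 6.3). By Hoeffding's inequality, the expected maximum is at most $\{\log(2H^2)/(2m)\}^{1/2}$. Hence $E\|\tilde P-P\|_1\le10\varepsilon$ under the stated condition on $m$.

Let $\tilde g(T)\in[-1,1]$ be the conditional mean of $R$ under $\tilde P$, and let $s(T)$ be the sign of $E[R\mid T]-\tilde g(T)$. Given the simulations,
$$E\,|E[R\mid T]-\tilde g(T)|=\int(R-\tilde g)\,s\;d(P-\tilde P)\le2\|\tilde P-P\|_1.$$
The mean squared error is therefore at most $40\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/40$ proves (i). Taking $\psi=0$, so that $R$ is an independent coin, proves (ii). ∎
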